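# Block BFGS with Previous Directions: Conjugate Gradient Accuracy on Quadratics without Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gower, Goldfarb and Richtárik proposed a block BFGS method that updates its metric once every $q$ steps, with the last $q$ search directions as the sketch. We study this sketch on strongly convex quadratics with Hessian $A$ and condition number $\kappa$, assuming exact derivatives and exact arithmetic. Take full memory, an initial metric (the *seed*) $H_0\preceq 2A^{-1}$, and arbitrary nonzero stepsizes. We prove that after $k$ updates, one unit step gives a point at least as accurate as $k(q-1)+1$ steps of conjugate gradients, on every instance. For $q\ge2$ this bound becomes an equality as the seed is scaled to zero. Storing only the latest sketch gives the same limit, up to the termination of conjugate gradients. For $q=2$ and unit steps we make this quantitative: the memory-one method reaches relative error $\tau$ in $O(\sqrt\kappa\log(1/\tau))$ steps, provided the seed is polynomially small in $\tau/\kappa$.

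## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d} f(x)\overset{\rm def}{=}\tfrac12(x-x_*)^TA(x-x_*),\qquad A\succ0, \tag{1}$$

and methods that move along $-H\nabla f(x)$, where $H\approx A^{-1}$. The block BFGS method of [1] improves $H$ by imposing $HAD=D$ for a thin matrix $D$, called the sketch.

Three sketches are tested in [1]. The most successful, **prev**, consists of the last $q$ search directions, and it performed poorly with $q=1$. The convergence theory in [1] does not distinguish between sketches, and it does not involve $q$.

**Challenge:** The previous directions come from steps that nobody optimized. Each update overwrites part of what earlier updates learned, and limited memory discards more. How much of the information in these steps does the method use?

The benchmark is the conjugate gradient method (CG), which is optimal over the space that these steps explore.

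### 1.1 Contributions

All results concern (1), with exact gradients and Hessian actions.

**(a) An update costs at most one CG step.** With full memory and $H_0\preceq2A^{-1}$, a unit step taken after $kq$ steps and $k$ updates is at least as accurate as $k(q-1)+1$ steps of CG (Theorem 1). The earlier stepsizes can be any nonzero numbers. For $q\geq2$ the method therefore inherits every CG error bound, at the price of a factor $q/(q-1)$ in the step count.

**(b) Larger blocks help at every memory size.** For $q\ge2$, the standard seed and any memory, a unit step after $O(q+(\kappa/q+\sqrt\kappa)\log(1/\tau))$ steps has relative error at most $\tau$ (Theorem 2).

**(c) A vanishing seed gives CG exactly.** Let $q\ge2$ and scale the seed to zero. Until CG terminates, the point in (a) tends to the CG iterate with index $k(q-1)+1$, so (a) is sharp. The memory-one method has the same limit (Theorem 3).

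**(d) Acceleration with memory one.** For $q=2$, unit steps and a seed that is polynomially small in $\tau/\kappa$, the memory-one method needs $O(\sqrt\kappa\log(1/\tau))$ steps (Theorem 4). It stores one $d\times 2$ sketch with its Hessian action, and it has no line search or momentum parameter.

### 1.2 Background and Related Work

The deterministic method with the prev sketch was analysed by Gao and Goldfarb [2]. They prove global convergence and asymptotic superlinear convergence, using a line search and a filter on the directions. For classical BFGS with unit steps, the bounds in [3] give the rate $(1-1/\kappa)^t$ until a superlinear phase begins after order $d\log\kappa$ steps. The rates for random block sketches in [4] also depend on $d$.

With exact line searches, BFGS reproduces CG [5], and termination survives skipped updates [6]. Without line searches, Powell [7] obtained termination by skipping every other update; see the account in [8]. Scieur et al. [9] obtain CG-like rates with unit steps by imposing all past secant equations at once.

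The closest work is that of Ansari-Önnestam and Forsgren [8]. They construct a two-dimensional subspace on which matching the Hessian generates the CG directions for arbitrary stepsizes. Their subspace is maintained by a dedicated recurrence. Our results concern the existing method, whose sketch is the raw search directions. I know of no earlier comparison of that method with CG.

Our proofs borrow three ideas. Lemma 2 is a form of the classical fact that the trailing block of a Lanczos matrix continues the Lanczos process. The potential in Theorem 4 is of the kind used in [10]. Lemma 3 tracks local orthogonality in the manner of Paige [11].

## 2 Block BFGS Update

Let the columns of $D$ be a basis of a subspace $\mathcal D$. With $Y=AD$ and $\Delta=(D^TY)^{-1}$, the update of [1] is

$$H_+=D\Delta D^T+(I-D\Delta Y^T)H(I-Y\Delta D^T). \tag{2}$$

In all proofs we replace $x$ by $A^{1/2}(x-x_*)$, $H$ by $A^{1/2}HA^{1/2}$ and $D$ by $A^{1/2}D$. Then $x_*=0$, $\nabla f(x)=x$, and the $A$-norm becomes the Euclidean norm. Let $P$ be the orthogonal projector onto $\mathcal D$, and let $Q=I-P$. The update becomes

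$$H_+=P+QHQ,\qquad\text{so that}\qquad I-H_+=Q(I-H)Q. \tag{3}$$

Hence $\|I-H_+\|\le\|I-H\|$. The update also preserves positive definiteness and any bounds of the form $aI\preceq H\preceq I$.

In these coordinates, define

$$\mathcal K_m(H,x)\overset{\rm def}{=}\operatorname{span}(Hx,\dots,H^mx),\qquad E_m(H,x)\overset{\rm def}{=}\min_{\deg\phi\le m,\ \phi(0)=1}\|\phi(H)x\|.$$

Thus $E_m(H,x)$ is the distance from $x$ to $\mathcal K_m(H,x)$. It is the error after $m$ steps of CG from $x$ with preconditioner $H$. The definition gives

$$E_{m+1}(H,x)\le E_m(H,(I-H)x)\le\|I-H\|\,E_m(H,x). \tag{4}$$

If $H\succ 0$ has condition number at most $\kappa$, Chebyshev polynomials give

$$E_m(H,x)\le\|x\|/\cosh(2m/\sqrt\kappa). \tag{5}$$

We also need the CG recurrence [12]. For a preconditioner $T\succ0$, let $v_m$ be the point of least norm in $x_0+\mathcal K_m(T,x_0)$, and let $\pi_m=v_{m-1}-v_m$. If $v_m\neq0$, then $\pi_1,\dots,\pi_{m+1}$ is an orthogonal basis of $\mathcal K_{m+1}(T,x_0)$, and

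$$Tv_m=\langle v_m,Tv_m\rangle\left(\frac{\pi_{m+1}}{\|\pi_{m+1}\|^2}-\frac{\pi_m}{\|\pi_m\|^2}\right). \tag{6}$$

The last term is absent when $m=0$. Rescaling $T$ does not change $v_m$.

## 3 Algorithm

Algorithm 1 is the prev method of [1] without sampling. As in [2], the metric stays fixed during each block of $q$ steps.

**Algorithm 1** Block (L-)BFGS with previous directions

> **inputs:** $x_0$, seed $H_0$, block size $q$, memory $M\in\{1,2,\dots,\infty\}$, stepsizes $\eta_t$
>
> **for** $k=0,1,2,\dots$ **do**
>
> 1. For $t=kq,\dots,kq+q-1$, set $d_t=-H_k\nabla f(x_t)$ and $x_{t+1}=x_t+\eta_td_t$.
> 2. Set $\mathcal D_{k+1}=\operatorname{span}(d_{kq},\dots,d_{kq+q-1})$.
> 3. Obtain $H_{k+1}$ from $H_0$ by applying (2) with the latest $\min(M,k+1)$ subspaces, oldest first.
>
> **end for**

On a quadratic, $Ad_t$ can be recovered from a gradient difference. Each step therefore needs one product with $A$, as in CG.

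We write $P_k$ and $Q_k$ for the projectors associated with $\mathcal D_k$, and we set

$$\hat x_k\overset{\rm def}{=}x_{kq}-H_k\nabla f(x_{kq}).$$

This point is available at no extra cost. It equals $x_{kq+1}$ when $\eta_{kq}=1$.

One stochastic variant fits this setting. Suppose the summands in [1] are quadratic, and one subsample is used for all gradients and Hessian actions within an epoch. The variance-reduced gradient is then the exact gradient of the subsampled Newton model. Our results apply to that model during the epoch.

## 4 Convergence

**Assumption 1.** *The objective is (1), with $\lambda I\preceq A\preceq\Lambda I$ and $\kappa\overset{\rm def}{=}\Lambda/\lambda$. The seed is positive definite, and all stepsizes are nonzero.*

This assumption is in force throughout. We begin with two lemmas, which are proved in Section 6.

**Lemma 1.** *For any memory, let $x=x_{kq}$ and $H=H_k$.*

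*(i) We have $\mathcal D_{k+1}=\mathcal K_q(H,x)$.*

*(ii) The vector $u_{k+1}\overset{\rm def}{=}Q_{k+1}x_{(k+1)q}$ equals $Q_{k+1}x$ and has norm $E_q(H,x)$. Moreover, $\hat x_{k+1}=(I-H_{k+1})u_{k+1}$.*

*(iii) Suppose $H=\Pi+hS$, where $h>0$, $\Pi$ is an orthogonal projector, $S$ is symmetric and $S\Pi=0$. With $p=\Pi x$ and $u=x-p$,*

$$\mathcal D_{k+1}=\operatorname{span}(p+hSu)+(I-hS)\,\mathcal K_{q-1}(S,u). \tag{7}$$

**Lemma 2.** *Let $H\succ0$, and let $H_+$ be given by (3) with $\mathcal D=\mathcal K_q(H,x)$. Then for every $m\geq0$,*

$$E_m(H_+,Qx)=E_{m+q}(H,x).$$

### 4.1 Full Memory

Let $e_m$ be the $A$-norm error after $m$ steps of CG from $x_0$ with preconditioner $H_0$.

**Theorem 1.** *Let $M=\infty$ and $\theta=\|I-A^{1/2}H_0A^{1/2}\|$. For every $k\ge1$,*

$$\|\hat x_k-x_*\|_A\le\theta^k\,e_{k(q-1)+1}.$$

*In particular, $\|\hat x_k-x_*\|_A\le e_{k(q-1)+1}$ whenever $H_0\preceq2A^{-1}$.*

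*Proof.* We track the error that CG would have after $m$ further steps, if it took over from the current point and metric. By (3), $\|I-H_j\|\le\theta$ for all $j$. Lemmas 1 and 2, together with (4), give

$$E_m(H_{j+1},\hat x_{j+1})\le\theta E_m(H_{j+1},u_{j+1})=\theta E_{m+q}(H_j,x_{jq})\le\theta E_{m+q-1}(H_j,\hat x_j).$$

Start from $\|\hat x_k\|=E_0(H_k,\hat x_k)$ and apply this chain for $j=k-1,\dots,1$. For $j=0$, omit its last inequality. The result is

$$\|\hat x_k\|\le\theta^kE_{(k-1)(q-1)+q}(H_0,x_0)=\theta^ke_{k(q-1)+1}.\qquad\square$$

The stepsizes affect only the component of $x_{kq}$ in $\mathcal D_k$. There $H_k$ has the single eigenvalue $1$, and removing one eigenvalue costs at most one degree of the CG polynomial.

For $q=1$, no such bound can hold with a CG index that tends to infinity. To see this, take $d=2$ and unit steps. Suppose that $I-H$ has rank one and that $x\ne0$ is not an eigenvector of $H$. Then $I-H_+$ has rank one, with eigenvectors parallel and orthogonal to $Hx$. The next iterate $(I-H)x$ is nonzero and is neither parallel nor orthogonal to $Hx$. The situation therefore repeats forever, although $e_2=0$.

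Theorem 1 also controls the iterates themselves when the stepsize is constant, as in [1].

**Corollary 1.** *Let $M=\infty$, $q\ge2$, $\eta_t=\eta\in(0,1]$ and $H_0=(h/\Lambda)I$ with $h\in(0,1]$. For $\tau\in(0,1)$, we have $\|x_t-x_*\|_A\le\tau\|x_0-x_*\|_A$ whenever*

$$t\ge\frac{q}{q-1}\cdot\frac{\sqrt\kappa}{2}\ln\frac4\tau+\frac1\eta\ln\frac2\tau+q+1.$$

*Proof.* Normalize $\|x_0\|=1$. Since $0\prec H_j\preceq I$, the norms $\|x_t\|$ do not increase. Let $r_t=(I-H)x_t$, where $H$ is the metric used at step $t$. Within a block, $r_{t+1}=(I-\eta H)r_t$, so $\|r_t\|$ does not increase there.

Set $k=\lceil\sqrt\kappa\ln(4/\tau)/(2q-2)\rceil$. Theorem 1 and (5) give $\|r_t\|\le\tau/2$ for all $t\ge kq$. Since $x_{t+1}=(1-\eta)x_t+\eta r_t$, it follows that $\|x_{kq+n}\|\le(1-\eta)^n+\tau/2$. Take $n\ge\eta^{-1}\ln(2/\tau)$. $\square$

The bound is independent of $d$ and $h$. The costs of ill-conditioning and of a small stepsize add rather than multiply.

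### 4.2 Limited Memory

**Theorem 2.** *Let $H_0=I/\Lambda$ and $q\ge2$. For every memory $M\ge1$,*

$$\|\hat x_k-x_*\|_A\le\big(\cosh(2(q-1)/\sqrt\kappa)\big)^{-k}\,\|x_0-x_*\|_A.$$

*Thus $\hat x_k$ has relative error at most $\tau$ after $kq=O(q+(\kappa/q+\sqrt\kappa)\log(1/\tau))$ steps.*

*Proof.* By (3), $\kappa^{-1}I\preceq H_j\preceq I$ for all $j$. Lemma 1 and (4) give

$$\|\hat x_{j+1}\|\le\|u_{j+1}\|=E_q(H_j,x_{jq})\le E_{q-1}(H_j,\hat x_j).$$

Apply (5) and $\|\hat x_0\|\le\|x_0\|$. The step count follows because $\ln\cosh s$ is at least a constant multiple of $\min(s,s^2)$. $\square$

For fixed $q$, this bound is not accelerated. The next theorem shows that shrinking the seed recovers all the progress guaranteed by Theorem 1, even with memory one.

**Theorem 3.** *Let $q\ge2$ and $M\in\{1,\infty\}$. Fix $x_0$, the stepsizes and a matrix $\bar H\succ0$, and use the seed $H_0=h\bar H$. Let $k\geq1$, and suppose that CG with preconditioner $\bar H$ needs at least $k(q-1)+1$ steps to reach $x_*$. As $h\downarrow0$, the point $\hat x_k$ converges to the CG iterate with index $k(q-1)+1$.*

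*Proof.* In the coordinates of Section 2, write $H_0=hT$, and let $n=k(q-1)+1$. We prove by induction on $k$ that, for small $h$, there is a decomposition $H_k=\Pi+hS$ as in Lemma 1(iii) such that

$$\Pi\to\bar\Pi,\qquad S\to\bar S=(I-\bar\Pi)T(I-\bar\Pi),\qquad p\to\bar p\ne0,\qquad u\to v_n,$$

where $\pi_n\in\operatorname{range}\bar\Pi\subseteq\mathcal K_n(T,x_0)$. This suffices, since $\hat x_k=(I-hS)u$.

For $k=1$, take $\Pi=P_1$, the projector onto $\mathcal K_q(T,x_0)$. Then $u=v_q$. Since $x_q\to x_0$, we have $\bar p=x_0-v_q\ne0$.

For the induction step, note that $I-\bar\Pi$ annihilates $\pi_n$ and fixes $\pi_j$ for $j>n$. By (6), $\bar Sv_n$ is a nonzero multiple of $\pi_{n+1}$. Also by (6), for $n<j<n+q-1$, the vector $T\pi_j=Tv_{j-1}-Tv_j$ is a combination of $\pi_{j-1},\pi_j,\pi_{j+1}$ with a nonzero coefficient on $\pi_{j+1}$. Hence

$$\mathcal K_{q-1}(\bar S,v_n)=\mathcal N\overset{\rm def}{=}\operatorname{span}(\pi_{n+1},\dots,\pi_{n+q-1}).$$

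The $q$ spanning vectors in (7) therefore have independent limits, and $P_{k+1}$ converges to the projector onto $\operatorname{span}(\bar p)\oplus\mathcal N$.

If $M=1$, take $\Pi_+=P_{k+1}$ and $S_+=Q_{k+1}TQ_{k+1}$.

If $M=\infty$, put $\Pi'=\Pi-pp^T/\|p\|^2$. By (7), the range of $\Pi'$ is orthogonal to $\mathcal D_{k+1}$, and $Q_{k+1}p=-hw$ with $w=Q_{k+1}Su$. Thus (3) gives $H_{k+1}=\Pi_++hS_+$, where

$$\Pi_+=P_{k+1}+\Pi',\qquad S_+=Q_{k+1}SQ_{k+1}+h\,ww^T/\|p\|^2.$$

Here $\bar\Pi_+$ projects onto $\operatorname{range}\bar\Pi\oplus\mathcal N$, and $S_+\to(I-\bar\Pi_+)T(I-\bar\Pi_+)$.

In both cases $x_{(k+1)q}\to c\bar p+v_n$, where $c$ is the product of the factors $1-\eta_t$ over the block. Hence

$$u_+\to v_{n+q-1},\qquad p_+\to c\bar p+\pi_{n+1}+\dots+\pi_{n+q-1}.$$

The second limit is nonzero because $\bar p\perp\mathcal N$. $\square$

Since $\theta\to1$ as $h\downarrow0$, neither the index nor the constant in Theorem 1 can be improved uniformly over seeds.

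Theorem 3 does not say how small $h$ must be. A direct perturbation argument loses a factor in every block, and so requires $h$ to be exponentially small in $k$. For $q=2$ we show that a polynomially small seed is enough.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Let $M=1$, $q=2$, $\eta_t=1$ and $\tau\in(0,\frac12]$. Let $H_0=(h/\Lambda)I$ with $0<h\le(\tau/\kappa)^{C_0}$. Then*

$$\|x_t-x_*\|_A\le\tau\|x_0-x_*\|_A\qquad\text{for all }t\ge4\sqrt\kappa\,\ln(2/\tau)+9.$$

To prepare the proof, normalize $\|x_0\|=1$ and write $H_0=hT$, so that $\kappa^{-1}I\preceq T\preceq I$. Set

$$Z=\kappa/\tau\geq2,\qquad K=3+\lceil2\sqrt\kappa\ln(2/\tau)\rceil,$$

and note that $6\le K\le Z^4$. Define

$$u_k=Q_kx_{2k},\qquad p_k=P_kx_{2k},\qquad y_k=p_k/\|p_k\|^2,\qquad\rho_k=\langle u_k,Tu_k\rangle.$$

We write $a\approx b$ when $\|a-b\|\le Z^Ch$. Here $C$ is an absolute constant that may change from line to line, but does not depend on $k$ or $C_0$. The constant $C_0$ is chosen last. The following lemma is proved in Section 7.

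**Lemma 3.** *In the setting of Theorem 4, suppose that $\|u_k\|>\tau$ for $1\le k\le K$. Then $\|p_k\|$ and $\rho_k$ lie in $[Z^{-2},1]$ for these $k$. Also, $u_3\approx v_4$ and $p_3\approx\pi_4$. For $3\le k<K$,*

$$u_{k+1}\approx u_k-p_{k+1},\qquad Tu_k\approx\rho_k(y_{k+1}-y_k),\qquad\|p_{k+1}\|^2\ge\rho_k-Z^Ch. \tag{8}$$

*Proof of Theorem 4.* The norms $\|x_t\|$ do not increase, and $\|x_{2k+1}\|\le\|u_k\|$. It therefore suffices to find $k\le K$ with $\|u_k\|\le\tau$. Suppose there is none, so that Lemma 3 applies.

Put $m_k=\|u_k\|^2$ and $z_k=u_k-m_ky_k$. Since $u_k\perp p_k$, we have $\langle z_k,u_k\rangle=m_k$. For $3\le k<K$, (8) gives

$$m_k\approx m_{k+1}+\|p_{k+1}\|^2,\qquad z_{k+1}\approx z_k-\frac{m_k}{\rho_k}Tu_k,\qquad\langle z_{k+1},u_k\rangle\approx0.$$

Define $W_k=\langle T^{-1}z_k,z_k\rangle$ and $J_k=\langle T^{-1}z_k,y_k\rangle$. The relations above yield

$$W_{k+1}\approx W_k-\frac{m_k^2}{\rho_k},\qquad J_{k+1}\approx\langle T^{-1}z_{k+1},y_k\rangle+\frac{\langle z_{k+1},u_k\rangle}{\rho_k}\approx J_k.$$

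For exact CG, (6) makes the same computation exact, starting from $y_0=0$. The CG analogue of $J_k$ is therefore zero, and so $J_3\approx0$. Summing at most $Z^4$ errors gives $J_k\approx0$ for $3\le k\le K$. Hence

$$W_k=\langle T^{-1}z_k,u_k\rangle-m_kJ_k\le\sqrt{\kappa m_kW_k}+Z^Ch,$$

which implies $W_k\le\kappa m_k+Z^Ch$.

The potential $V_k=W_k+\kappa m_k$ thus satisfies $V_k\le2\kappa m_k+Z^Ch$. Moreover,

$$V_k-V_{k+1}\ge\frac{m_k^2}{\rho_k}+\kappa\rho_k-Z^Ch\ge2\sqrt\kappa\,m_k-Z^Ch\ge\frac{V_k}{\sqrt\kappa}-Z^Ch.$$

Iterating from $k=3$, we obtain

$$m_K\le V_K/\kappa\le2e^{-(K-3)/\sqrt\kappa}+Z^Ch\le\tau^2/2+Z^Ch.$$

For $C_0$ large enough this is below $\tau^2$, a contradiction. $\square$

The seed can be made independent of the target accuracy by restarting. Apply Theorem 4 with $\tau=\frac12$, and clear the memory every $O(\sqrt\kappa)$ steps. Any $h\le(2\kappa)^{-C_0}$ then gives relative error $\tau$ in $O(\sqrt\kappa\log(1/\tau))$ steps, for every $\tau\le\frac12$.

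## 5 Summary

On quadratics, with full memory and $H_0\preceq2A^{-1}$, the prev sketch loses at most one CG step per update, whatever the nonzero stepsizes. For $q\geq2$ this count is sharp. Small seeds give the memory-one method the same limiting behaviour, and for $q=2$ with unit steps a polynomially small seed gives an accelerated rate.

We have not computed $C_0$, and we do not treat rounding errors or independently resampled gradients. We also leave open whether Theorem 4 extends to $q\ge3$, to $1<M<\infty$, or to the standard seed $I/\Lambda$.

## 6 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For $0\le j<q$,

$$d_{kq+j}=-H\prod_{i<j}(I-\eta_{kq+i}H)\,x.$$

The stepsizes are nonzero, so this polynomial in $H$ has degree exactly $j+1$, and it vanishes at zero. These $q$ polynomials form a basis of the polynomials of degree at most $q$ that vanish at zero. This proves (i).

For (ii), note that $x_{(k+1)q}-x\in\mathcal D_{k+1}$. The last update used to form $H_{k+1}$ involves $\mathcal D_{k+1}$, so (3) gives $I-H_{k+1}=(I-H_{k+1})Q_{k+1}$.

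For (iii), use the basis $z,(1-z)z,\dots,(1-z)z^{q-1}$ of the same space of polynomials. We have $Hx=p+hSu$ and $(I-H)H^jx=h^j(I-hS)S^ju$. $\square$

*Proof of Lemma 2.* Let $u=Qx$. If $u=0$, both sides vanish. Otherwise, write $u=\phi_0(H)x$ with $\phi_0(0)=1$ and $\deg\phi_0\le q$.

The degree of $\phi_0$ is exactly $q$. If it were smaller, we would have $Hu\in\mathcal D$ and hence $\langle u,Hu\rangle=0$, contradicting $H\succ0$.

On $\mathcal D^\perp$, the matrix $H_+$ acts as $QH$. By induction, $H_+^ju=\phi_j(H)x$, where $\phi_{j+1}(z)=z\phi_j(z)-\chi_j(z)$ and $\chi_j$ is a combination of $z,\dots,z^q$. Thus $\deg\phi_j=q+j$, and $\phi_j(0)=0$ for $j\ge1$.

It follows that $z,\dots,z^q,\phi_1,\dots,\phi_m$ span all polynomials of degree at most $q+m$ that vanish at zero. Therefore

$$\mathcal K_{q+m}(H,x)=\mathcal D\oplus\mathcal K_m(H_+,u),$$

and the sum is orthogonal. The distance from $x$ to this space equals the distance from $u$ to $\mathcal K_m(H_+,u)$. $\square$

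## 7 Proof of Lemma 3

Since $\|x_{2k}\|\le1$, the vectors $u_k$ and $p_k$ have norm at most one. Also, $1\geq\rho_k\ge\tau^2/\kappa\ge Z^{-2}$.

**Step 1: one block.** Let $S_k=Q_kTQ_k$ and $w_k=S_ku_k$. Then

$$H_k=P_k+hS_k,\qquad w_k\perp\mathcal D_k,\qquad\langle u_k,w_k\rangle=\rho_k,\qquad\|w_k\|\ge Z^{-1}.$$

Since $0\preceq S_k\preceq I$, we also have $\|w_k\|^2\le\rho_k$.

We claim that $\|p_k\|\ge\tau/(2\sqrt\kappa)\ge Z^{-2}$ for $1\le k\le K$. For $k=1$, we have $u_1=v_2$ and $p_1\approx\pi_1+\pi_2$. The norm of the latter is at least $\|\pi_1\|\ge\kappa^{-1/2}$.

Suppose the claim holds for some $k<K$. By (7), $\mathcal D_{k+1}$ is spanned by $p_k+hw_k$ and $w_k-hS_kw_k$. The vectors $p_k$ and $w_k$ are orthogonal, with norms at least $Z^{-2}$. Hence

$$P_{k+1}\approx\frac{p_kp_k^T}{\|p_k\|^2}+\frac{w_kw_k^T}{\|w_k\|^2}. \tag{9}$$

Furthermore, $x_{2k+2}=(I-hS_k)^2u_k\approx u_k$ and $u_k\perp p_k$. Therefore

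$$p_{k+1}\approx\frac{\rho_k}{\|w_k\|^2}\,w_k,\qquad u_{k+1}\approx u_k-p_{k+1}. \tag{10}$$

In particular, $\|p_{k+1}\|^2\ge\rho_k-Z^Ch$. This proves the claim for $k+1$, together with the first and third relations in (8). The constants in (9) and (10) do not depend on $k$.

**Step 2: the first six blocks.** We have $u_k\approx v_{k+1}$ for $1\le k\le6$, and $p_k\approx\pi_{k+1}$ for $2\le k\le6$.

To prove this, carry along the hypothesis that $P_k$ is $\approx$ the projector onto a subspace of $\mathcal K_{k+1}(T,x_0)$ that contains $\pi_{k+1}$. This holds for $k=1$. If it holds for $k$, and $u_k\approx v_{k+1}$, then (6) shows that $w_k=Q_kTu_k$ is $\approx$ a multiple of $\pi_{k+2}$. Since $\|w_k\|\ge Z^{-1}$, relations (9) and (10) give the assertions for $k+1$. Each repetition enlarges $C$, but there are only five repetitions.

**Step 3: local relations.** For $k\ge2$, relations (9) and (10) give

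$$P_k\approx p_{k-1}y_{k-1}^T+p_ky_k^T.$$

Both $u_k$ and $w_k$ are orthogonal to $\mathcal D_k$. Hence, for $2\le k<K$,

$$\langle p_{k+1},p_j\rangle\approx0\quad(j=k-1,k),\qquad\langle u_{k+1},p_j\rangle\approx0\quad(j=k-1,k,k+1). \tag{11}$$

From $Tu_k=P_kTu_k+w_k$ we also obtain

$$Tu_k\approx\sum_{j=k-1}^{k+1}\langle Tu_k,p_j\rangle\,y_j.$$

Together with (11), this implies $\langle Tu_k,u_{k+1}\rangle\approx0$. Substituting $p_j\approx u_{j-1}-u_j$ into the coefficients gives, for $3\le k<K$,

$$Tu_k\approx\rho_k(y_{k+1}-y_k)+c_ky_{k-1},\qquad c_k\overset{\rm def}{=}\langle Tu_k,p_{k-1}\rangle\approx\langle Tu_k,u_{k-2}\rangle. \tag{12}$$

It remains to prove that $c_k\approx0$, uniformly in $k$.

**Step 4: propagation of the defect.** Let $\omega_k=\langle p_k,p_{k-3}\rangle$. For $k\ge5$, relations (10) and (11) give $\langle u_k,p_{k-3}\rangle\approx-\omega_k$. Take the inner product of $u_k$ with (12) at index $k-2$, and use the symmetry of $T$. This gives

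$$c_k\approx-c_{k-2}\,\omega_k/\|p_{k-3}\|^2\qquad(5\le k<K). \tag{13}$$

So the old defect is multiplied by $\omega_k$, and we need to show that $\omega_k$ stays small.

Let $6\le k<K$. From $u_{k-3}\approx p_{k-2}+p_{k-1}+p_k+u_k$, together with (10) and (11),

$$\langle u_{k-3},y_k\rangle\approx1,\qquad\langle u_{k-3},y_{k+1}\rangle\approx1+\omega_{k+1}/\|p_{k+1}\|^2.$$

Now expand both sides of $\langle Tu_k,u_{k-3}\rangle=\langle Tu_{k-3},u_k\rangle$ using (12). We obtain

$$\left|\frac{\rho_k\,\omega_{k+1}}{\|p_{k+1}\|^2}-\frac{\rho_{k-3}\,\omega_k}{\|p_{k-3}\|^2}\right|\le Z^C\big(h+|c_k|+|c_{k-3}|\big).$$

The weights in this recursion telescope. Define

$$\Omega_k\overset{\rm def}{=}\frac{\omega_k\,\rho_{k-1}\rho_{k-2}\rho_{k-3}}{\big(\|p_k\|\,\|p_{k-1}\|\,\|p_{k-2}\|\,\|p_{k-3}\|\big)^2}.$$

Multiplying the last inequality by $\rho_{k-1}\rho_{k-2}/(\|p_k\|\|p_{k-1}\|\|p_{k-2}\|)^2$ gives

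$$|\Omega_{k+1}-\Omega_k|\le Z^C\big(h+|c_k|+|c_{k-3}|\big). \tag{14}$$

**Step 5: induction.** By Step 2 and (6), the quantities $c_3,c_4,c_5$ and $\Omega_6$ are $\approx0$. Fix an absolute exponent $C_1$ large enough that these four quantities are at most $Z^{C_1}h$ in absolute value, that (14) holds with $C=C_1$, and that

$$|\omega_k|\le Z^{C_1}|\Omega_k|,\qquad|c_k|\le Z^{C_1}\big(h+|c_{k-2}||\omega_k|\big).$$

The last bound is a consequence of (13).

Let $6\le k<K$, and suppose that $|c_j|\le2Z^{C_1}h$ for $3\le j<k$. Summing (14) gives $|\Omega_k|\le5KZ^{2C_1}h$. Since $K\le Z^4$ and $h\le Z^{-C_0}$, a large enough $C_0$ ensures

$$|\omega_k|\le5KZ^{3C_1}h\le\tfrac12Z^{-C_1}.$$

Therefore $|c_k|\le Z^{C_1}h+\frac12|c_{k-2}|\le2Z^{C_1}h$, which closes the induction. The second relation in (8) now follows from (12). $\square$
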